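# A short proof of the dimension and affine hull theorem for the quadratic assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.**
For $n\ge 3$, Billionnet, Elloumi and Faye determine the dimension of the quadratic assignment polytope and show that an explicit system of equations is a minimal description of its affine hull. We give a short proof of this theorem, for the same system, using only elementary linear algebra. The lower bound on the dimension comes from alternating sums of two, four and six vertices, which have distinct leading variables. The independence of the equations reduces to one scalar relation with three terms. Alternating sums also give a short proof of their facet theorem for $n\ge 4$.

**Key words:** quadratic assignment polytope, dimension, affine hull, alternating sums, facets.

## 1. Introduction, notations

In the quadratic assignment problem one minimizes a quadratic function of the entries of an $n\times n$ permutation matrix. The objective becomes linear once the products of entries are treated as variables. Accordingly, with a permutation $\pi$ of $\{1,\dots,n\}$ we associate the point $v(\pi)=(x,y)$ given by

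$$x_{ij}=\begin{cases}1&\text{if }\pi(i)=j,\\0&\text{otherwise,}\end{cases}\qquad\qquad y_{ij\,hk}=x_{ij}x_{hk}\quad(i\ne h,\ j\ne k).$$

The symbols $y_{ij\,hk}$ and $y_{hk\,ij}$ name the same variable, so there are $n^2+\frac12n^2(n-1)^2$ variables. The convex hull $P_n$ of the points $v(\pi)$ is the quadratic assignment polytope. For $n\ge3$ its dimension is

$$\Delta_n:=\tfrac12n(n-1)(n-2)(n-3)+(n-1)^2+1 .$$

The dimension and a minimal system of equations are found in Padberg and Rijal (1996). Jünger and Kaibel (2001) obtain shorter proofs by passing to an isomorphic polytope in a smaller space (the star transformation), where they work with combinations of a few vertices. Billionnet, Elloumi and Faye, cited below as BEF, construct a block triangular matrix of vertices by induction on $n$, and compute the rank of their own system by a second induction. Aurora and Mehta (2014) bound the dimension from above by elimination and quote the lower bound.

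The dimension can also be deduced from the representation theory of the symmetric group; see Barvinok (1992) and Ellis, Friedgut and Pilpel (2011). For products of any number of entries, Doty (2021) obtains bases from Kazhdan–Lusztig theory, and Rhoades (2023) obtains them from Gröbner methods and the Schensted correspondence. These approaches rest on substantial theory and do not address the minimality of the system of BEF.

In this paper we prove the main theorem of BEF, their Theorem 1, in full (section 3). The proof needs no induction on $n$, no auxiliary polytope and no representation theory. It does not even use the dimension of the linear assignment polytope. Its one preliminary is a cancellation rule (section 2), which also yields their facet theorem (section 4).

The theorems are not new, and several ingredients of the proofs have precedents. Aurora and Tiwary (2020, Lemma 6) observe that the four-term sum used below has small support. Our leading variable argument is modelled on the classical proof that standard polytabloids are independent (see Sagan 2001), and Rhoades (2023) also orders variables by the sum of their indices. The triangular arrangement of the equations in blocks is that of BEF. Section 4 follows the method of Aurora and Mehta (2014), who link the vertices outside a face by the twelve-term case of our identity (2). What we add is a choice of sums that makes the lower bound immediate, a direct treatment of each block, and the application to the facets of BEF.

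We use the following notations.

- $[a,b]$ is the set of integers from $a$ to $b$.
- In $x_{ij}$ and $y_{ij\,hk}$, the indices $i,h$ are *rows* and $j,k$ are *columns*. A permutation maps rows to columns.
- *Transposition* is the renaming $x_{ij}\to x_{ji}$, $y_{ij\,hk}\to y_{ji\,kh}$.
- $\mathrm{Aff}(P_n)$ is the affine hull of $P_n$.
- $V$ is the space of linear combinations of the $v(\pi)$ whose coefficients add up to zero. Thus $\dim V=\dim P_n$.

## 2. A result on alternating sums of vertices

Let $\pi$ be a permutation and let $R_1,\dots,R_t$ ($t\geq1$) be disjoint sets of rows, called *parts*, each with at least two elements. The *class* of $\pi$ consists of the permutations $\sigma$ that agree with $\pi$ outside the parts and satisfy $\sigma(R_a)=\pi(R_a)$ for all $a$. Summing over this class, we put

$$A(\pi;R_1,\dots,R_t):=\sum_\sigma \operatorname{sgn}(\sigma)\,v(\sigma).$$

**LEMMA 0.**
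The vector $A(\pi;R_1,\dots,R_t)$ lies in $V$, because the signs add up to zero. Its coordinate on a variable is zero whenever some part contains two rows that do not occur in this variable.

PROOF.
Exchanging the images of two fixed rows of one part pairs off the permutations of the class. Paired permutations have opposite signs, and they give the same value to every variable in which neither row occurs. □

## 3. Dimension and affine hull

Throughout this section $n\ge3$.

**LEMMA 1.**
$\dim P_n\ge\Delta_n$.

PROOF.
Order the variables as follows. Every $x$ is higher than every $y$. Among variables of the same kind, a larger sum of indices is higher, and ties are broken in any fixed way. The *leading variable* of a nonzero vector is the highest variable on which its coordinate is nonzero. Vectors with distinct leading variables are linearly independent, so it is enough to find $\Delta_n$ distinct leading variables of vectors of $V$.

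A *pair* will be a two-element subset of $[2,n]$. There are $m=\binom{n-1}{2}$ pairs. Call a pair *ordinary* if it is not $\{2,3\}$. For an ordinary pair $\{i,h\}$ we can choose $i'<i$ and $h'<h$ with $i,i',h,h'$ distinct: the smaller element gets the partner $1$, and the larger one, which is at least $4$, gets a partner in $\{2,3\}\setminus\{i,h\}$.

a) *Two vertices.* Let $i,j\in[2,n]$, and let $\pi$ map $1,i$ to $1,j$ respectively. The nonzero $x$-coordinates of $A(\pi;\{1,i\})$ are those on $x_{11},x_{1j},x_{i1},x_{ij}$. Its leading variable is $x_{ij}$. This gives $(n-1)^2$ leading variables.

b) *Four vertices.* Let $y_{ij\,hk}$ be a variable such that $\{i,h\}$ and $\{j,k\}$ are ordinary pairs. Choose partners $i',h'$ and $j',k'$ as above, and let $\pi$ map $i,i',h,h'$ to $j,j',k,k'$ respectively.

By Lemma 0, $A(\pi;\{i,i'\},\{h,h'\})$ can be nonzero only on variables $y$ with one row in $\{i,i'\}$ and one in $\{h,h'\}$, and hence with one column in $\{j,j'\}$ and one in $\{k,k'\}$. Among these, $y_{ij\,hk}$ alone has the largest sum of indices. Its coordinate is $\pm1$, since only $\pi$ contributes, so it is the leading variable. This gives $2(m-1)^2$ leading variables.

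c) *Six vertices.* Let $\{i,h\}$ and $\{j,k\}$ be pairs, not both ordinary, and let $\pi$ map $\{1,i,h\}$ onto $\{1,j,k\}$.

By Lemma 0, $A(\pi;\{1,i,h\})$ can be nonzero only on variables $y$ with both rows in $\{1,i,h\}$, and hence with both columns in $\{1,j,k\}$. Among these, exactly $y_{ij\,hk}$ and $y_{ik\,hj}$ have the largest sum of indices. Each has coordinate $\pm1$, since a single permutation contributes, so one of them is the leading variable. This gives $m^2-(m-1)^2$ leading variables, none of which was found in b).

As $m-1=\frac12n(n-3)$, the total is

$$(n-1)^2+m^2+(m-1)^2=(n-1)^2+2m(m-1)+1=\Delta_n .\qquad\square$$

We now describe the system of BEF.

**DEFINITION 1.**
For $k\neq j$ and $h\neq i$ respectively, consider the linear forms

$$c_{ij\,k}(y):=\sum_{h\ne i}y_{ij\,hk},\qquad l_{ij\,h}(y):=\sum_{k\ne j}y_{ij\,hk}.$$

Transposition exchanges $c_{ij\,k}$ and $l_{ji\,k}$. For $1\le r\le s\le n-2$, let $F(r,s)$ be the family

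$$\begin{cases}
c_{rj\,k}& j\in[s,n-1],\ k\in[s,n],\ k\ne j,\ (j,k)\ne(n-1,n),\\
l_{rj\,h}& j\in[s,n-1],\ h\in[r+1,n-1],\\
l_{hk\,r}& k\in[s,n],\ h\in[r+1,n].
\end{cases}$$

The family $S_n$ is made of the following *blocks*:

- $F_r:=F(r,r)$, for $r\in[1,n-2]$;
- $\overline F_r$, the transpose of $F(r,r+1)$, for $r\in[1,n-3]$;
- $\overline F_{n-2}$, the six forms $c_{ij\,k}$ with $i\in\{n-1,n\}$ and $(j,k)\in\{(n-2,n-1),(n-1,n),(n,n-2)\}$.

These are the families denoted by the same symbols in BEF.

**LEMMA 2.**
The forms of $F(r,s)$ are linearly independent, even when projected on the variables $y_{rj\,hk}$ with $h>r$ and $j,k\ge s$.

PROOF.
Take a linear combination whose projection is zero. Let $\alpha_{jk},\beta_{jh},\gamma_{hk}$ be the multipliers of $c_{rj\,k},\,l_{rj\,h},\,l_{hk\,r}$. Forms that are absent from the family get the multiplier zero:

$$\alpha_{nk}=\alpha_{n-1,n}=\beta_{nh}=\beta_{jn}=0 .$$

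The coefficient of $y_{rj\,hk}$ gives

$$\alpha_{jk}+\beta_{jh}+\gamma_{hk}=0\qquad(h\in[r+1,n],\ \ j,k\in[s,n],\ \ j\ne k).\tag{1}$$

We make five substitutions in (1), in this order.

1. $j=n$ gives $\gamma_{hk}=0$ for $k<n$.
2. $h=n$ gives $\alpha_{jk}=0$ for $k<n$.
3. $k\in\{n-2,n-1\}\setminus\{j\}$ gives $\beta_{jh}=0$ for all $j,h$.
4. $(j,k)=(n-1,n)$ gives $\gamma_{hn}=0$.
5. $k=n$ gives $\alpha_{jn}=0$. □

**LEMMA 3.**
$S_n$ consists of $n(n-1)(2n-3)-1$ linearly independent forms.

PROOF.
List the blocks in the order $F_1,\overline F_1,\dots,F_{n-2},\overline F_{n-2}$. The *window* of $F_r$ is the set of variables $y$ whose rows and columns are all $\ge r$. The window of $\overline F_r$ is the set of those whose rows are $>r$ and whose columns are $\ge r$. Every variable occurring in $F_r$ has a row equal to $r$, and for $r\le n-3$ every variable occurring in $\overline F_r$ has a column equal to $r$. Hence no variable in the window of a block occurs in an earlier block.

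Each block is independent when projected on its window. For all blocks but the last, this follows from Lemma 2 or its transpose. In the last block, the form $c_{ij\,k}$ contains the window variable $y_{ij\,hk}$ with $\{i,h\}=\{n-1,n\}$. The only other form $c$ containing this variable is $c_{hk\,j}$, which is not in the block.

Therefore a nontrivial combination of the forms of $S_n$ is nonzero on the window of the last block that it uses.

It remains to count. With $t=n-r$ and $u=n-s+1$, the family $F(r,s)$ has $u(u-2)+(u-1)(t-1)+ut$ forms. Taking $u=t+1$ and $u=t$ gives $|F_r|=3t^2-1$ and $|\overline F_r|=3t^2-4t+1$, except that the last block has $6$ forms instead of $5$. So

$$|S_n|=1+\sum_{t=2}^{n-1}(6t^2-4t)=n(n-1)(2n-3)-1.\qquad\square$$

**THEOREM 1** (BEF, Theorem 1 and Lemma 5).
For $n\ge3$, we have $\dim P_n=\frac12n(n-1)(n-2)(n-3)+(n-1)^2+1$, and $\mathrm{Aff}(P_n)$ is the solution set $M_n$ of the system

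$$\begin{cases}
\sum_{i=1}^n x_{ij}=1& j\in[1,n],\\
\sum_{j=1}^n x_{ij}=1& i\in[1,n-1],\\
c_{ij\,k}(y)=x_{ij}& c_{ij\,k}\in S_n,\\
l_{ij\,h}(y)=x_{ij}& l_{ij\,h}\in S_n.
\end{cases}$$

These $2(n-1)+n(n-1)(2n-3)$ equations are linearly independent, so the description is minimal.

PROOF.
Every $v(\pi)$ satisfies the system: the last two lines result from multiplying a column sum or a row sum of a permutation matrix by $x_{ij}$. Hence $\mathrm{Aff}(P_n)\subseteq M_n$.

Consider a linear combination of the equations in which all variables cancel. By Lemma 3, the variables $y$ force the multipliers of the last two lines to be zero. The variables $x_{nj}$ then do the same for the first line. The equations of the second line have disjoint supports, so their multipliers are zero too. The equations are therefore independent, and

$$\dim M_n=n^2+\tfrac12n^2(n-1)^2-2(n-1)-n(n-1)(2n-3)=\Delta_n .$$

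By Lemma 1, $\dim P_n\ge\dim M_n$. Thus the inclusion is an equality. ∎

**REMARK 1.**
It follows that the sums in Lemma 1 form a basis of $V$. For $n=4$ there are $9+8+5=22$ of them, against $88$ variables and $66$ equations. It also follows that the equations $c_{ij\,k}(y)=x_{ij}$ and $l_{ij\,h}(y)=x_{ij}$ left out of the system are consequences of it, since they hold on $P_n$.

## 4. A family of facets

This section uses only Lemma 0. Suppose that the parts satisfy $\sum_a(|R_a|-1)\ge3$. After any two rows are removed, some part still has two rows, so $A(\pi;R_1,\dots,R_t)=0$. For an affine function $f$, write $f(\sigma)$ for $f(v(\sigma))$. Since the signs add up to zero, summing over the class of $\pi$ gives

$$\sum_\sigma\operatorname{sgn}(\sigma)f(\sigma)=0.\tag{2}$$

**DEFINITION 2.**
Let $n\ge4$. Fix distinct rows $i,h,l$ and distinct columns $j,k$, and put $B=[1,n]\setminus\{j,k\}$. For $C\subseteq B$, the inequality $I_C$ of BEF is $\delta\ge0$, where

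$$\delta:=y_{ij\,hk}+\sum_{c\in C}\ \sum_{b\in B\setminus\{c\}}y_{lc\,hb}-\sum_{c\in C}y_{ij\,lc}.$$

**PROPOSITION 1.**
We have $\delta(\pi)=1$ on the two sets

$$E_1=\{\pi:\ \pi(l)\notin C,\ \pi(h)=k,\ \pi(i)=j\},\qquad E_2=\{\pi:\ \pi(l)\in C,\ \pi(h)\in B,\ \pi(i)\ne j\},$$

and $\delta(\pi)=0$ for every other permutation. In particular $I_C$ is valid for $P_n$.

PROOF.
If $\pi(l)\notin C$, then $\delta=x_{ij}x_{hk}$. If $\pi(l)\in C$, then $\delta=x_{ij}x_{hk}+\sum_{b\in B}x_{hb}-x_{ij}$. When $\pi(i)=j$ this is zero, because $\pi(h)\in B\cup\{k\}$. When $\pi(i)\ne j$ it equals $\sum_{b\in B}x_{hb}$. □

**THEOREM 2** (BEF, Theorem 2).
For $n\ge4$ and $0\le|C|\le n-3$, the face of $P_n$ defined by $I_C$ is a facet.

PROOF.
Fix $d\in B\setminus C$. A permutation mapping $l,h,i$ to $d,k,j$ lies in $E_1$, so the face is proper. Let $f$ be an affine function that is zero on the face, so that $f(\pi)=0$ for $\pi\notin E_1\cup E_2$. It suffices to show that $f$ agrees with a multiple of $\delta$ on all vertices.

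a) *The set $E_1$.* Let $\pi,\pi'\in E_1$ differ by exchanging the images of two rows $p,q$, which are necessarily different from $i,h$. Apply (2) to $\pi$ with the single part $\{i,h,p,q\}$. Every $\sigma$ in the class has $\sigma(l)\in\{\pi(l),\pi'(l),j,k\}$, so the class avoids $E_2$. It meets $E_1$ only in $\pi$ and $\pi'$, whose signs are opposite. Hence $f(\pi)=f(\pi')$.

Any two elements of $E_1$ are linked by such exchanges: first correct the image of $l$, then those of the rows outside $\{i,h,l\}$. So $f$ is constant on $E_1$. After subtracting a multiple of $\delta$, we may assume that $f(\pi)=0$ for all $\pi\notin E_2$.

b) *The set $E_2$.* Let $\pi\in E_2$, and draw on the rows the three arcs

$$l\to\pi^{-1}(d),\qquad h\to\pi^{-1}(k),\qquad i\to\pi^{-1}(j).$$

Their tails are distinct, and so are their heads. By the definition of $E_2$, all three go forward in any listing of the rows that begins with $l,h,i$. So they form disjoint directed paths. Take the vertex sets of these paths as parts; then $\sum_a(|R_a|-1)=3$.

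On these paths, the rows after $l$ have their $\pi$-images in $\{d,k,j\}$, the rows after $h$ have them in $\{k,j\}$, and the only row after $i$ has image $j$. On the other hand, every $\sigma\in E_2$ satisfies

$$\sigma(l)\notin\{d,k,j\},\qquad\sigma(h)\notin\{k,j\},\qquad\sigma(i)\ne j .$$

Thus $\sigma$ never sends a row to the $\pi$-image of a later row of its path. If $\sigma$ is also in the class of $\pi$, following each path from its first row shows that $\sigma=\pi$. Hence (2) reduces to $f(\pi)=0$, and $f$ is zero on all vertices. ∎

**REMARK 2.**
Transposition sends $v(\pi)$ to $v(\pi^{-1})$ and so preserves $P_n$. Under the hypotheses of Theorem 2, the transposed inequalities therefore define facets as well. This is Theorem 3 of BEF.

## 5. Conclusion

Both theorems come from alternating sums over a class of permutations, sorted by the number $\sum_a(|R_a|-1)$.

- When this number is $1$ or $2$, suitable sums have distinct leading variables. Together with relation (1), they give the dimension of $P_n$ and the minimal system of BEF for $n\ge3$.
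- When it is $3$, the sums vanish. The resulting identities show that $I_C$ defines a facet for $n\ge4$ and $|C|\le n-3$.

## References

P. Aurora, S.K. Mehta. *New facets of the QAP-polytope*. arXiv:1409.0667 (2014).

P. Aurora, H.R. Tiwary. *On the complexity of some facet-defining inequalities of the QAP-polytope*. arXiv:2010.06401 (2020).

A.I. Barvinok. *Combinatorial complexity of orbits in representations of the symmetric group*. Advances in Soviet Mathematics 9 (1992) 161-182.

A. Billionnet, S. Elloumi, A. Faye. *The quadratic assignment polytope*. Manuscript, CEDRIC, Evry and Paris.

S.R. Doty. *Doubly stochastic matrices and Schur–Weyl duality for partition algebras*. arXiv:2109.00107 (2021).

D. Ellis, E. Friedgut, H. Pilpel. *Intersecting families of permutations*. Journal of the American Mathematical Society 24 (2011) 649-682.

M. Jünger, V. Kaibel. *The QAP-polytope and the star transformation*. Discrete Applied Mathematics 111 (2001) 283-306.

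M. Padberg, M.P. Rijal. *Location, scheduling, design and integer programming*. Kluwer Academic Publishers (1996).

B. Rhoades. *Increasing subsequences, matrix loci, and Viennot shadows*. arXiv:2306.08718 (2023).

B.E. Sagan. *The symmetric group*. Second edition. Springer (2001).
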